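# Topology optimization of perfused bodies: the low-permeability limit at finite vessel volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimization models of arterial trees usually assume that the vessels are slender round pipes, and that they do not displace the tissue they supply. This paper drops both assumptions. A three-dimensional Lipschitz body is divided freely between fluid and a porous tissue of permeability $h^2$. The flow obeys the Stokes–Brinkman equations, and a prescribed inflow is taken up uniformly by the tissue. Dissipation is minimized with the fluid confined to a fixed fraction $1-t$ of the body, $0<t<1$.

We determine the global minimum to leading order as $h\to0$. It is proportional to $\log^3(1/h)$, and it equals $((1+\sqrt t)/2)^2$ times the value predicted by optimal Hagen–Poiseuille networks. The formula contains one universal constant, which is defined by a network problem and is shown to lie between 0.65 and 1.25.

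For every asymptotically optimal sequence of designs we also find how dissipation and vessel volume are distributed over flow speeds. Dissipation is spread evenly on a logarithmic scale. The mean dissipation per unit vessel volume, which is constant under Murray's law, grows by the factor $t^{-1/2}$ from the fastest vessels to the slowest.

## 1. Introduction

A system of vessels that supplies every part of a body can be optimized at two levels of description. In the network description the vessels are round pipes with Hagen–Poiseuille flow. Klarbring et al. [10] posed the choice of pipes as a topology optimization problem, recovered Murray's law [12] as an optimality condition, and computed networks resembling arterial trees. Behind their work lies the question whether one optimization principle determines the overall structure of such trees. In the continuum description, due to Borrvall and Petersson [4], each point of the body may be fluid or porous material, and no shape is presupposed. For the supply of a whole body, the volume-to-point problem of Bejan [1], numerical methods can in general be expected to find only local optima.

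Here the continuum problem is solved globally in three dimensions, to leading order as the permeability $h^2$ of the tissue tends to zero. The tissue takes up fluid at a uniform rate. The vessels may occupy a fixed fraction $1-t$ of the body, and this fraction need not be small. Theorem 1 gives the minimal dissipation and shows that the network description misses it by an explicit factor. Theorem 2 shows that the optimization principle alone fixes how dissipation and volume are shared between fast and slow vessels. It contains an exact finite-volume correction to an averaged form of Murray's law.

Scaling theories of vascular trees, from West et al. [16] to recent work such as [11], start from a self-similar tree of pipes. Bernot et al. [2] studied the obstruction that Poiseuille's law places on infinite trees irrigating a volume. These works indicate that each generation of vessels should cost about the same, which suggests a logarithm. They do not give a sharp comparison with arbitrary fluid domains.

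Once the radii are eliminated, the network problem becomes the branched transport problem [3,9,17] with exponent $2/3$. This is the critical exponent in three dimensions. Pegon and Petrache [14] obtained sharp many-point asymptotics above the critical exponent, and Brancolini and Wirth [5] obtained logarithmic scaling laws, up to constant factors, in another regime. Branched transport functionals have been derived from diffuse energies by Oudet and Santambrogio [13] and by Conti et al. [6]. We borrow from that literature the use of plane slices for lower bounds.

The present problem differs from those limits in two ways. The leading term is spread over an unbounded number of generations, so it is not the cost of any limiting network. Also, the vessels have positive total volume, so the design changes the distribution of the demand at every scale. We handle the first point by sorting an arbitrary flow according to speed, and the second by a martingale maximal inequality that turns out to be sharp for this problem. We know of no earlier sharp result for it at finite volume fraction.

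Section 2 describes the state problem and collects what is needed about networks. Section 3 states the optimization problem and the two theorems. The lower bound and the optimality conditions are derived in Section 4, and matching designs are constructed in Section 5. Section 6 lists open questions. One technical estimate is proved in Appendix A.

## 2. State problem

### 2.1. Basic equations

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain. Fix a viscosity $\mu>0$ and a boundary velocity $g\in H^{1/2}(\partial\Omega;\mathbb R^3)$ with net inflow $Q=-\int_{\partial\Omega}g\cdot n>0$.

A *design* is a measurable function $\chi:\Omega\to[0,1]$ with positive integral. The value 1 means tissue, the value 0 means vessel, and intermediate densities are allowed. Uniform uptake by the tissue is expressed by

$$u=g\ \text{ on }\partial\Omega,\qquad \operatorname{div}u=-\frac{Q\chi}{\int_\Omega\chi}\ \text{ in }\Omega. \tag{1}$$

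The dissipation of the design is

$$d_h(\chi)=\min\Big\{\mu\int_\Omega\big(|\nabla u|^2+h^{-2}\chi|u|^2\big):\ u\in H^1(\Omega;\mathbb R^3)\text{ satisfies (1)}\Big\}. \tag{2}$$

We shall use Bogovskii's theorem [8, Section III.3]. On a bounded connected Lipschitz domain, any $L^2$ divergence and $H^{1/2}$ boundary value with the same total flux are attained by a field whose $H^1$ norm is at most a constant times the sum of their norms. In particular (1) can be satisfied, and (2) has a unique minimizer, the *state*. For some pressure $p$ it solves the Stokes–Brinkman equation

$$-\mu\Delta u+\mu h^{-2}\chi u+\nabla p=0 .$$

**Remark 1.** One may prefer $\frac12|\nabla u+\nabla u^\top|^2$ to $|\nabla u|^2$. The two integrals differ by $\int(\operatorname{div}u)^2$ plus a term that depends only on $g$. This difference stays bounded in the problem studied below, so it does not affect the asymptotic minimum.

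### 2.2. Pipe networks

A *network* $P$ is a finite family of straight pipes in $\mathbb R^3$, which may cross or overlap. Pipe $k$ goes from $x_k^-$ to $x_k^+$, has length $\ell_k$ and carries the flow $q_k$. The outflow and the cost of $P$ are

$$\partial P=\sum_kq_k(\delta_{x_k^+}-\delta_{x_k^-}),\qquad M(P)=\sum_k\ell_k|q_k|^{2/3}.$$

A pipe of radius $r_k$ dissipates $8\mu\ell_kq_k^2/(\pi r_k^4)$. By Hölder's inequality, the least dissipation of $P$ at total volume $V$ is

$$8\pi\mu M(P)^3/V^2. \tag{3}$$

It is attained when $r_k^3\propto|q_k|$, which is Murray's law. Equivalently, the dissipation per unit volume is the same in all pipes [10, Section 4].

Let $\square=(-\frac12,\frac12)^3$. For an integer $L\ge2$, divide $\square$ into $L^3$ equal subcubes, and let $\nu_L$ be the uniform probability measure on their centres. Define

$$b(L)=\inf\{M(P):\partial P=\nu_L-\delta_0\},\qquad \kappa=\inf_{L\ge2}\frac{b(L)}{\log L}. \tag{4}$$

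### 2.3. Properties of pipe networks

The first proposition is classical, see [9,17].

**Proposition 1.** *Let $H$ be even and continuous, with $H(0)=0$, and concave and non-decreasing on $[0,\infty)$. The flows of any network can be changed, keeping the outflow and not increasing $H(P)=\sum_k\ell_kH(q_k)$, so that the pipes with non-zero flow form a forest. This remains true if a set of nodes is regarded as one node.*

**Proof.** Add a circulation around a loop. Until some flow vanishes, the cost is concave in the amount added. In a direction in which no flow ever vanishes, the cost is non-decreasing. One flow can therefore be brought to zero without increasing the cost. Repeat. □

For a finite signed measure $\sigma$ put

$$\|\sigma\|_*=\sup\Big\{\int\psi\,d\sigma:\ \psi\in C_c^1(\square),\ |\nabla\psi|\le1\Big\}.$$

Functions and constants are identified with densities. For $0<\rho\le1$ we shall use

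$$H(q)=\min\{L\rho^{-1/3}|q|,\ |q|^{2/3},\ 1\}. \tag{5}$$

The next proposition says that little is gained by supplying a cube from its whole boundary, or by meeting the demand only approximately. Comparisons with a free boundary are a standard device in Euclidean combinatorial optimization [18].

**Proposition 2.** *There is an absolute constant $C_0$ such that, with $H$ as in (5), every network satisfies*

$$H(P)+L\rho^{-1/3}\|\partial P-\rho\|_*\ \ge\ \rho^{2/3}\big(b(L)-C_0\big).$$

**Proof.** Apply the duality theorem for the finite transportation problem, with $\partial\square$ collapsed to a point. It gives a network $P'$ whose outflow in $\square$ is $\rho\nu_L-\partial P$ and for which

$$\sum_k\ell_k'|q_k'|=\|\rho\nu_L-\partial P\|_*\le\|\partial P-\rho\|_*+\rho/L .$$

Join $P$ and $P'$, project all nodes onto the closed cube, and apply Proposition 1 with the boundary nodes regarded as one. Each remaining pipe carries the sum of the outflows beyond it. Its flow thus lies in $[\rho L^{-3},\rho]$, where $H(q)=q^{2/3}$.

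The inflow is now a positive atomic measure of mass $\rho$ on $\partial\square$. Supply it from the origin through the centres of successive dyadic squares on the faces. By Hölder's inequality, generation $i$ costs at most $C2^{-i}(6\cdot4^i)^{1/3}\rho^{2/3}$, which is summable. From a sufficiently late generation the atoms can be reached directly at arbitrarily small cost. The resulting network has outflow $\rho(\nu_L-\delta_0)$, so its cost is at least $\rho^{2/3}b(L)$. □

**Proposition 3.** *As $L\to\infty$, $b(L)/\log L\to\kappa$. Moreover,*

$$0.65<\Big(\frac8{9\pi}\Big)^{1/3}\le\kappa\le\frac{\sqrt3}{2\log2}<1.25 .$$

**Proof.** Scale lengths by $1/L$ and flows by $1/L^3$. Then $L^3$ copies of a network cost as much as the original, so $b(LL')\le b(L)+b(L')$.

Given $L_0\ge2$, choose $n$ with $L\le L_0^n<LL_0$. Take a network with outflow $\nu_{L_0^n}-\delta_0$, add a pipe from $\partial\square$ to the origin, and apply Proposition 2 with $\rho=1$. This gives $b(L)\le nb(L_0)+C$. Hence $\limsup b(L)/\log L\le b(L_0)/\log L_0$, which proves the convergence.

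Eight straight pipes give $b(2)\le\sqrt3/2$.

For the lower bound let $P$ be a tree with outflow $\nu_L-\delta_0$, oriented away from the origin. The origin and the pipes with flow at least $q$ form a connected set $\Gamma_q$, of total pipe length $\Lambda(q)$. Adding these pipes one at a time shows that the $r$-neighbourhood of $\Gamma_q$ has volume at most $\pi r^2\Lambda(q)+\frac43\pi r^3$. The mean length of the path from $\Gamma_q$ to an outlet therefore satisfies, for every $r>0$,

$$\sum_{q_k<q}\ell_kq_k\ \ge\ \int_\square\operatorname{dist}(x,\Gamma_q)\,dx-\frac1L\ \ge\ r-\frac\pi3r^3\Lambda(q)-\frac\pi3r^4-\frac1L .$$

Take $r=(3q/\pi)^{1/3}$, multiply by $q^{-4/3}$ and integrate over $L^{-3}<q<1$. The left side gives at most $3M(P)$, and $\int\Lambda(q)q^{-1/3}dq\le\frac32M(P)$. Thus $\frac92M(P)\ge3(3/\pi)^{1/3}\log L-C$, and the bound follows as $L\to\infty$. □

## 3. Optimization problem

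Fix a vessel volume $0<V<|\Omega|$, and let $t=1-V/|\Omega|$ be the corresponding tissue fraction. The problem is

$$(\mathscr P)_h\qquad d_h^*=\inf\Big\{d_h(\chi):\ 0\le\chi\le1,\ \int_\Omega(1-\chi)\le V\Big\}.$$

In both theorems $\Omega$, $g$, $\mu$ and $V$ are fixed.

**Theorem 1.** *With $\kappa$ defined by (4),*

$$\lim_{h\to0}\frac{d_h^*}{\log^3(1/h)}=\frac{2\pi\mu\kappa^3Q^2}{|\Omega|\,(1-\sqrt t)^2}=\Big(\frac{1+\sqrt t}2\Big)^2\,\frac{8\pi\mu\kappa^3Q^2|\Omega|}{V^2}. \tag{6}$$

*The limit is the same if only designs with values in $\{0,1\}$ are admitted.*

**Theorem 2.** *Let $h\to0$ along a sequence, and let $\chi_h$ be feasible designs with $d_h(\chi_h)/d_h^*\to1$. Let $u_h$ be their states. Then $\chi_h$ converges weakly-$*$ to the constant $t$, and for every $0<s<1$,*

$$\frac{\mu}{d_h^*}\int_{\{|u_h|\ge h^s\}}\big(|\nabla u_h|^2+h^{-2}\chi_h|u_h|^2\big)\ \longrightarrow\ s, \tag{7}$$

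$$\frac1{|\Omega|}\int_{\{|u_h|\ge h^s\}}(1-\chi_h)\ \longrightarrow\ 1-\big(1-(1-\sqrt t)s\big)^2. \tag{8}$$

Neither statement depends on the choice of units. They can be read as follows.

(1) The shape of the body and the position of the inlet do not enter (6), and intermediate densities bring no gain at leading order.

(2) Consider a pipe network of volume $V$ that delivers $Q$ to a lattice of spacing $h$ in a cube of volume $|\Omega|$. By (3) and Proposition 3, its least dissipation is asymptotic to $8\pi\mu\kappa^3Q^2|\Omega|V^{-2}\log^3(1/h)$. The continuum optimum is smaller by the factor $((1+\sqrt t)/2)^2$. This is about 0.95 at vessel fraction 0.1 and about 0.73 at vessel fraction 0.5.

(3) In the region where the speed lies between $h^{s_2}$ and $h^{s_1}$, the dissipation divided by the vessel volume is asymptotic to

$$\frac{d_h^*}{2|\Omega|(1-\sqrt t)\big(1-(1-\sqrt t)s\big)},\qquad s=\frac{s_1+s_2}2 .$$

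Murray's law would make this independent of $s$. It increases instead by the factor $t^{-1/2}$ between $s=0$ and $s=1$. The averaged law is recovered as $t\to1$.

The reason for (2) and (3) is that a large vessel serves two purposes. It carries flow, and it packs the tissue into a smaller region, which the smaller vessels then supply more cheaply.

## 4. Lower bound and optimality conditions

From now on $S=\log(1/h)$. In this section velocities are normalized so that $\operatorname{div}u=-\chi$. No boundary condition is used.

### 4.1. An estimate for one cube

Suppose that each generation of a tree has volume of order $\varepsilon^2$. A vessel that supplies a region of diameter $\ell$ then has radius of order $\varepsilon\ell$ and speed of order $\ell/\varepsilon^2$. This suggests using $y=\varepsilon^2|u|$ to label generations in an arbitrary flow. Put

$$w(s)=\min\{s,s^{-1/3}\},\qquad w(0)=0,\qquad\text{so that}\quad\int_0^\infty w(s)\frac{ds}s=4 .$$

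**Proposition 4.** *For each $\rho_0\in(0,1)$ there is a constant $C=C(\rho_0)$, and for each integer $L\ge4$ there is $\varepsilon_0=\varepsilon_0(\rho_0,L)>0$, with the following property.*

*Let $0<\varepsilon<\varepsilon_0$, $\rho\in[\rho_0,1]$ and $\lambda\in[\rho_0,1/\rho_0]$. Let $u\in H^1(\square;\mathbb R^3)$ be such that $\chi=-\operatorname{div}u$ has values in $[0,1]$. Put $y=\varepsilon^2|u|$, assume $|\{y\le\frac14\}|\ge\rho_0/2$, and set*

$$X=\int_\square\big(w(y)+w(Ly)\big)\big(|\nabla y|^2+\varepsilon^{-2}\big).$$

*Then $|\{y>1\}|\le C\varepsilon X$, and*

$$\int_{\{1/L<y\le1\}}\Big(\frac{|\nabla y|^2}{24\pi\lambda^2}+\frac{2\lambda}{3\varepsilon^2}\Big)+CX+CL\|\chi-\rho\|_*\ \ge\ \rho^{2/3}\kappa\log L-C. \tag{9}$$

**Proof.** See Appendix A. □

It is essential that $C$ does not depend on $L$, and that $X$ gives appreciable weight only to speeds near the two ends of the band $1/L<y\le1$.

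### 4.2. A maximal inequality

Take disjoint cubes of side $\ell_0$ in $\Omega$ and subdivide them repeatedly into $L^3$ equal parts. The cubes of *level* $j$ have side $\ell_j=\ell_0L^{-j}$. Let $t_R$ be the mean of $\chi$ over a cube $R$, and let $\bar\chi$ be its mean over $\Omega$. Let $t_j$ equal $t_R$ on each cube $R$ of level $j$, and zero elsewhere. Put $t^*=\max\{\bar\chi,\sup_jt_j\}$.

**Proposition 5.** *For every design,*

$$\int_\Omega(1-\chi)\sqrt{t^*}\le2|\Omega|\big(\sqrt{\bar\chi}-\bar\chi\big).$$

**Proof.** We use the stopping argument of Doob's maximal inequality [7]. For $s>\bar\chi$, the set $\{t^*>s\}$ is a disjoint union of cubes with $t_R>s$. Hence

$$\int_{\{t^*>s\}}(1-\chi)\le\frac{1-s}s\int_{\{t^*>s\}}\chi\le\frac{1-s}s\,\bar\chi|\Omega| .$$

Integrating over the levels of $t^*$ gives

$$\frac1{|\Omega|}\int_\Omega(1-\chi)\sqrt{t^*}\le(1-\bar\chi)\sqrt{\bar\chi}+\bar\chi\int_{\bar\chi}^1\frac{1-s}{2s^{3/2}}\,ds=2\big(\sqrt{\bar\chi}-\bar\chi\big).\qquad\square$$

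### 4.3. Summation over scales

In this subsection $\Omega$ may be any bounded open set. Consider a sequence $h\to0$, with designs $\chi$ and fields $u\in H^1(\Omega;\mathbb R^3)$ depending on $h$, such that

$$\operatorname{div}u=-\chi,\qquad\bar\chi\to\bar t\in(0,1],\qquad\int_\Omega\big(|\nabla u|^2+h^{-2}\chi|u|^2\big)=O(S^3). \tag{10}$$

Let $s_h(x)$ be the point of $[0,1]$ nearest to $\log|u(x)|/\log h$, with $s_h=1$ where $u=0$. Consider the images under $s_h$ of the measures

$$\frac{|\nabla u|^2+h^{-2}\chi|u|^2}{S^3|\Omega|}\,dx\qquad\text{and}\qquad\frac{1-\chi}{|\Omega|}\,dx .$$

Along a subsequence they converge weakly to measures $\mathcal D$ and $\mathcal V$ on $[0,1]$. Put $\theta(s)=1-\mathcal V([0,s))$.

**Proposition 6.** *Let $\lambda>0$, and let $a,\gamma$ be continuous on $[0,1]$, with $a>0$ and $0\le\gamma<\sqrt{\bar t}$. Then*

$$\frac1{24\pi\lambda^2}\int a\,d\mathcal D+\frac{2\lambda}3\Big(2\big(\sqrt{\bar t}-\bar t\big)-\int\gamma\,d\mathcal V\Big)\ \ge\ \kappa\int_0^1a^{1/3}\Big(\bar t-\frac23\gamma\sqrt{\bar t\,\theta}-\frac{\gamma^2}3\Big)ds. \tag{11}$$

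**Proof.** Fix a small $\rho_0$ and an integer $L\ge4$. Constants $C$ are independent of $L$ and $h$. Put $\varepsilon=S^{-1/2}$ and $y=\varepsilon^2|u|$. Then $|\nabla y|\le|\nabla u|/S$, so $\int_\Omega(|\nabla y|^2+\varepsilon^{-2})\le CS$.

*Choice of cubes.* By averaging over $\log\ell_0$ we can choose $\ell_0\in[1/(LS),1/S]$ so that

$$\sum_{j\in\mathbb Z}\int_\Omega w(y/\ell_j)\big(|\nabla y|^2+\varepsilon^{-2}\big)\le\frac{CS}{\log L}. \tag{12}$$

As level 0 take all cubes of a grid of side $\ell_0$ that lie in $\Omega$. They cover $\Omega$ up to volume $o(1)$. Let $J$ be the largest index with $\ell_J\ge hS^2$, so that $J\log L/S\to1$. The sets

$$A_j=\{\ell_{j+1}<y\le\ell_j\},\qquad0\le j<J,$$

are disjoint, and $s_h=j/J+o(1)$ on $A_j$, uniformly in $j$. They contain almost no tissue, because

$$\int_{\{y>\ell_J\}}\chi\le\varepsilon^4\ell_J^{-2}\int_\Omega\chi|u|^2=O(S^{-3}). \tag{13}$$

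Let $\mathcal G_j$ be the set of cubes $R$ of level $j$ that satisfy

$$t_R\ge\rho_0,\qquad|R\cap\{y\le\ell_j/4\}|\ge\rho_0|R|/2 .$$

A cube that satisfies the first condition but not the second contributes at least $\rho_0|R|/2$ to (13). Hence, uniformly in $j<J$,

$$\sum_{R\in\mathcal G_j}t_R|R|\ge\big(\bar t-\rho_0-o(1)\big)|\Omega| . \tag{14}$$

*The estimate in each cube.* Write $a_j=a(j/J)$ and $\gamma_j=\gamma(j/J)$. For $R\in\mathcal G_j$, with centre $x_R$, put

$$p_R=\sqrt{\max\{t_R,\bar t\}}-\gamma_j .$$

Apply Proposition 4 to the field $u(x_R+\ell_jx)/\ell_j$, with $\rho=t_R$ and with $\lambda(p_R/a_j)^{1/3}$ in place of $\lambda$. This is allowed if first $\rho_0$ and then $h$ is small enough. Denote the corresponding value of $X$ by $X_R$.

By comparing a test function with its values at the centres of the subcubes, we see that the term $L\|\chi-\rho\|_*$ is at most $1+L|R|^{-1}\int_R|t_{j+1}-t_j|$. Multiplying (9) by $a_j^{1/3}p_R^{2/3}|R|$ gives

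$$\int_{R\cap A_j}\Big(\frac{a_j|\nabla y|^2}{24\pi\lambda^2}+\frac{2\lambda}3Sp_R\Big)\ \ge\ a_j^{1/3}(t_Rp_R)^{2/3}|R|\,\kappa\log L-C|R|(1+X_R)-CL\int_R|t_{j+1}-t_j| . \tag{15}$$

We sum over $R\in\mathcal G_j$ and $j<J$, and divide by $S|\Omega|$.

*Error terms.* By (12), the sum of $|R|(1+X_R)$ is at most $CS/\log L$. The functions $t_{j+1}-t_j$ are orthogonal in $L^2$, and $0\le t_j\le1$. Therefore $\sum_{j<J}\int|t_{j+1}-t_j|\le|\Omega|\sqrt J=o(S)$. After division the total error is at most $C/\log L+o(1)$.

*Left side.* The gradient terms contribute at most $(24\pi\lambda^2)^{-1}\int a\,d\mathcal D+o(1)$. For small $h$, the function $\sqrt{t^*}-\gamma(s_h)$ is positive on $\Omega$, and it is at least $p_R-o(1)$ on $R\cap A_j$. By (13) and Proposition 5,

$$\sum_{j,R}p_R|R\cap A_j|\le\int_\Omega(1-\chi)\big(\sqrt{t^*}-\gamma(s_h)\big)+o(1)\le|\Omega|\Big(2\big(\sqrt{\bar t}-\bar t\big)-\int\gamma\,d\mathcal V\Big)+o(1).$$

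*Right side.* For $r\ge0$ we have $(1-r)_+^{2/3}\ge1-\frac23r-\frac13r^2$. This is clear for $r\ge1$. For $r<1$ it holds because the Taylor coefficients of order two and higher are negative and sum to $-\frac13$. Thus

$$(t_Rp_R)^{2/3}\ge t_R-\tfrac23\gamma_j\sqrt{t_R}-\tfrac13\gamma_j^2 .$$

The first term is estimated by (14). For the second, the Cauchy–Schwarz inequality and the first assertion of Proposition 4 give

$$\Big(\sum_{R\in\mathcal G_j}\sqrt{t_R}\,|R|\Big)^2\le\bar\chi|\Omega|\sum_{R\in\mathcal G_j}|R|\le\bar\chi|\Omega|\Big(|\{y\le\ell_j\}|+C\varepsilon\sum_{R\in\mathcal G_j}|R|X_R\Big).$$

By (12), the mean over $j$ of the term containing $\varepsilon$ tends to zero. Also

$$|\{y\le\ell_j\}|\le|\Omega|-\int_{\{y>\ell_j\}}(1-\chi),$$

and for $j=\lfloor sJ\rfloor$ the upper limit of this is at most $\theta(s)|\Omega|$.

We now let $h\to0$, using Fatou's lemma for the sum over $j$. This gives (11) up to an error $C/\log L+\kappa\rho_0\max a^{1/3}$. Let $L\to\infty$ and then $\rho_0\to0$. □

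### 4.4. The lower bound in Theorem 1

Take $a=1$ and $\gamma=0$ in (11). Since $\kappa>0$, letting $\lambda\to\infty$ shows that $\bar t<1$. The choice

$$\lambda=\frac{\kappa\sqrt{\bar t}}{2(1-\sqrt{\bar t})} \tag{16}$$

then gives

$$\mathcal D([0,1])\ \ge\ 8\pi\kappa\bar t\lambda^2=\Phi(\bar t),\qquad\text{where }\ \Phi(r)=\frac{2\pi\kappa^3r^2}{(1-\sqrt r)^2}. \tag{17}$$

Consider feasible designs with $d_h(\chi)=O(S^3)$, and multiply their states by $\int\chi/Q$. Along a subsequence (10) holds with $\bar t\ge t$, and

$$\lim\frac{d_h(\chi)}{S^3}=\frac{\mu Q^2\,\mathcal D([0,1])}{\bar t^{\,2}|\Omega|}\ge\frac{2\pi\mu\kappa^3Q^2}{|\Omega|(1-\sqrt{\bar t})^2}. \tag{18}$$

The right side is strictly increasing in $\bar t$. This proves the lower bound in (6).

### 4.5. Optimality conditions

We now prove Theorem 2, using the upper bound of Section 5, which is independent of this section. It suffices to identify the limits along every subsequence for which $\bar t$, $\mathcal D$ and $\mathcal V$ exist.

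For asymptotically optimal designs, (18) forces $\bar t=t$ and $\mathcal D([0,1])=\Phi(t)$. So (11) is an equality at $a=1$, $\gamma=0$, with $\lambda$ as in (16). We take first variations.

Take $\gamma=0$ and $a=1+\delta f$, with $f$ continuous, and let $\delta\to0$ from both sides. This gives $\int f\,d\mathcal D=8\pi\kappa t\lambda^2\int_0^1f\,ds$. Hence $\mathcal D$ is uniform.

Next take $a=1$ and $\gamma=\delta f$, with $f\ge0$, and let $\delta\downarrow0$. This gives

$$\mathcal V\le2(1-\sqrt t)\sqrt\theta\,ds .$$

Thus $\mathcal V$ has no atoms, $\theta$ is Lipschitz, and $(\sqrt\theta)'\ge-(1-\sqrt t)$. But $\theta(0)=1$ and $\theta(1)=t$, so equality holds almost everywhere:

$$\sqrt{\theta(s)}=1-(1-\sqrt t)s .$$

The normalization of the states changes $s_h$ by $o(1)$ uniformly, and the limit measures have no atoms. This proves (7) and (8).

Finally let $R\subset\Omega$ be a closed cube, and apply (17) separately to the interior of $R$ and to $\Omega\setminus R$. If a limiting mean is zero, the bound is trivial. The function $\Phi(r)=2\pi\kappa^3\sum_{n\ge0}(n+1)r^{2+n/2}$ is strictly convex. Equality in (17) for $\Omega$ therefore requires the mean of $\chi_h$ over $R$ to tend to $t$. This is the asserted weak-$*$ convergence. □

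## 5. Construction of optimal designs

This section proves the upper bound in (6), with designs taking only the values 0 and 1.

Fix $0<c<1-\sqrt t$ and a small $\delta>0$. By Proposition 3 there is an even $L$ with

$$b(L)<M:=(\kappa+\delta)\log L .$$

Fix also an integer $K\ge2$, and again put $\varepsilon=S^{-1/2}$. Constants $C$ may now depend on all fixed quantities except $K$. The symbols $O$ and $o$ refer to $h\to0$ and may depend on $K$ as well.

### 5.1. Flow in one cube

By projection and Proposition 1, there is a tree inside $\square$ with outflow $\nu_L-\delta_0$ and cost less than $M$. Replace each of its pipes by two pipes that meet near its midpoint. By making $K$ generic choices of these points, we obtain trees $P^0,\dots,P^{K-1}$ in $\square$, each of cost less than $M$, such that no two among all their pipes are parallel.

Consider one of these trees, oriented away from the origin, with flows $q_k>0$. Suppose that the outflows at the centres $z$ of the subcubes are changed to values $m_z\in[0,\bar mL^{-3}]$, where $\bar m\le1$. The flows then become $q_k(m)\in[0,\bar mq_k]$.

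Given a volume $v\in[\varepsilon^2/C,C\varepsilon^2]$, define radii by $\pi r_k^2=vq_k^{2/3}/M$. The pipes have total volume at most $v$.

Choose a smooth radial probability density $\eta$, supported in the unit ball, whose integral $\bar\eta$ along parallel lines satisfies

$$\int_{\mathbb R^2}|\nabla\bar\eta|^2\le(1+\delta)\,8/\pi .$$

It can be obtained by mollifying and rescaling $4\pi^{-2}(1-|x|^2)_+^{1/2}$, whose line integral is the Poiseuille profile $\frac2\pi(1-r^2)_+$. Write $\eta_r(x)=r^{-3}\eta(x/r)$.

For each pipe take the length measure on it, multiply by $q_k(m)$ times the unit tangent, and convolve with $\eta_{r_k}$. The divergence of this field is $q_k(m)\big(\eta_{r_k}(\cdot-x_k^-)-\eta_{r_k}(\cdot-x_k^+)\big)$. A difference $\eta_r-\eta_{r'}$ is the divergence of a smooth radial field supported in the larger of the two balls. Adding such fields at the nodes, we obtain a smooth field $U$ with

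$$\operatorname{div}U=\Big(\sum_zm_z\Big)\eta_\varepsilon-\sum_zm_z\,\eta_{\varepsilon/L}(\cdot-z). \tag{19}$$

For small $\varepsilon$, this field is supported in a set $N\subset\square$ that does not depend on $m$. The set $N$ is a union of convex pieces: the $r_k$-neighbourhoods of the segments, and balls of radius $C\varepsilon$ at the nodes. Apart from a set of volume $O(\varepsilon^3)$, at each point of $N$ the field is a parallel flow in a single pipe, with the scaled profile $\bar\eta$. Therefore

$$|N|\le v+C\varepsilon^3,\qquad|\nabla^iU|\le C\varepsilon^{-2-i}\quad(i=0,1,2), \tag{20}$$

$$\int_\square|\nabla U|^2\le(1+\delta)\frac{8\pi\bar m^2M^3}{v^2}+O(\varepsilon^{-3}). \tag{21}$$

### 5.2. The design

Choose finitely many disjoint closed cubes in $\Omega$, of a common side $\ell_0$, whose union $\Omega_0$ satisfies $|\Omega\setminus\Omega_0|<\delta$. Add to $\Omega\setminus\Omega_0$ one thin box in each cube, reaching from a face to beyond the centre. This gives a connected Lipschitz domain $\omega_0$ that contains the centres and has $|\omega_0|\le\delta$. These sets do not depend on $h$.

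Subdivide the cubes as in Section 4.2, and let $J$ be the first index with $\ell_J\le h$. Guided by Theorem 2, put

$$\theta_j=\Big(1-\frac{cj}J\Big)^2,\qquad v_j=1-\frac{\theta_{j+1}}{\theta_j}=\frac{2c+o(1)}{J\sqrt{\theta_j}} . \tag{22}$$

In every cube of level $j<J$ place a scaled copy of the set $N$ that belongs to the tree $P^{j\bmod K}$ and the volume $v_j$. Let $N_j$ be the union of these copies. The design $\chi$ is the indicator function of

$$T=\Omega\setminus(\omega_0\cup N_0\cup\dots\cup N_{J-1}).$$

Two estimates on the overlaps are needed. Let $\tau_j$ be the fraction of a cube of level $j$ that is not covered by $N_j\cup\dots\cup N_{J-1}$, with $\tau_j=1$ for $j\ge J$.

Let $n=O(\log S)$ be the least integer with $L^{-n}\le\varepsilon^2$. The cubes of level $i+n$ that meet $N_i$ make up a fraction at most $v_i+C\varepsilon^3$ of $\Omega_0$. In each of them, the levels after $i$ leave uncovered a fraction at most $\tau_{i+n}\le\tau_{i+1}+Cn\varepsilon^2$. Hence $\tau_i\ge(1-v_i)\tau_{i+1}-C\varepsilon^3$, and iteration gives

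$$\theta_j\tau_j\le\tau_0+C\varepsilon . \tag{23}$$

In particular $\tau_0\ge(1-c)^2-C\varepsilon$. Since $|T|\ge\tau_0|\Omega_0|-\delta$ and $(1-c)^2>t$, the design is feasible when $\delta$ and $h$ are small.

Call a cube of level $j$ *active* if it is not contained in $N_0\cup\dots\cup N_{j-1}$, and let $\sigma_j$ be the fraction of such cubes. For $i<j$, a point of $N_i$ in an active cube lies within $\sqrt3\ell_j$ of the boundary of any convex piece that contains it. The pieces of $N$ have total surface area at most $C\varepsilon$, so these points have volume at most $C\varepsilon L^{i-j}$. Summing over $i<j$, we obtain

$$\sigma_j\tau_j\le\tau_0+C\varepsilon . \tag{24}$$

### 5.3. Dissipation

In a cube $R$ of level $j$, with subcubes $R_z$, set

$$u_j(x)=\ell_jU\Big(\frac{x-x_R}{\ell_j}\Big),\qquad\text{with }\ m_z=\frac{|T\cap R_z|}{|R|}.$$

This field vanishes unless $R$ is active. In (21) we may take $\bar m=\tau_{j+1}\le\tau_j+C\varepsilon^2$. By (23) and (24),

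$$\sigma_j\tau_{j+1}^2\le(1+o(1))\,\tau_0^2/\theta_j .$$

Using (21), (22) and $MJ\sim(\kappa+\delta)S$, we find

$$\sum_{j<J}\int|\nabla u_j|^2\le\big(1+\delta+o(1)\big)\,|\Omega_0|\,\tau_0^2\,\frac{2\pi(\kappa+\delta)^3S^3}{c^2}. \tag{25}$$

Next we bound the cross terms. If $0<j-i<K$, no pipe of level $i$ is parallel to one of level $j$. Then $|N_i\cap N_j|=O(\varepsilon^3)$, and (20) gives $\int\nabla u_i:\nabla u_j=O(\varepsilon^{-3})$. If $j-i\ge K$, integration by parts and (20) give

$$\Big|\int\nabla u_i:\nabla u_j\Big|\le\|\Delta u_i\|_\infty\|u_j\|_1\le C\varepsilon^{-4}L^{i-j}.$$

All cross terms together are thus at most $CL^{-K}S^3+o(S^3)$.

By (19), the divergence of $\sum_ju_j$ telescopes to

$$\sum_{R\text{ of level }0}|T\cap R|\,\eta_{\varepsilon\ell_0}(\cdot-x_R)-\sum_{R\text{ of level }J}|T\cap R|\,\eta_{\varepsilon\ell_J}(\cdot-x_R).$$

Both sums have squared $L^2$ norm $O(\varepsilon^{-3})$. We correct them by Bogovskii's theorem.

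In $\omega_0$ take a field whose divergence cancels the first sum, which equals $(|T|/Q)g$ on $\partial\Omega$, and which vanishes on the rest of $\partial\omega_0$. In each cube $R$ of level $J$ take a field in $H_0^1(R)$ with divergence $|T\cap R|\eta_{\varepsilon\ell_J}(\cdot-x_R)-\chi$. These corrections have Dirichlet integral $O(\varepsilon^{-3})=o(S^3)$. Only the second one is non-zero on $T$. Since $\ell_J\le h$, Poincaré's inequality shows that it contributes $O(\varepsilon^{-3})$ to $h^{-2}\int\chi|u|^2$.

The sum of all these fields, multiplied by $Q/|T|$, satisfies (1). Hence

$$\frac{d_h(\chi)}{S^3}\le\frac{\mu Q^2}{(\tau_0|\Omega_0|-\delta)^2}\Big((1+\delta)|\Omega_0|\tau_0^2\,\frac{2\pi(\kappa+\delta)^3}{c^2}+CL^{-K}\Big)+o(1),$$

where $t\le\tau_0\le1$. Let, in this order, $h\to0$, $K\to\infty$, $\delta\to0$ and $c\to1-\sqrt t$. This completes the proof of Theorem 1. □

## 6. Further work

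Several questions remain open. (i) The constant $\kappa$ has been bounded but not evaluated. By (4), any computed network for $b(L)$ gives an upper bound, even if it is only a local optimum. (ii) Proposition 4 is proved by compactness, so we obtain no rate of convergence in (6). A rate is needed before the formula can be used at a given permeability. (iii) Theorem 2 concerns averages over ranges of speed. It does not assert that the individual vessels of an optimal design are round. (iv) The uptake is prescribed in (1). A model with pressure-dependent uptake and a venous tree, competing with the arteries for the same volume, would be closer to physiology.

## Appendix A. Proof of Proposition 4

### A.1. Preliminaries

Constants $C$ depend only on $\rho_0$, while constants $C_L$ may also depend on $L$. Besides the Sobolev–Poincaré inequality on cubes, we use two inequalities for compactly supported functions $f\ge0$ in $H^1(\mathbb R^2)$:

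$$8\pi\Big(\int f\Big)^2\le|\{f>0\}|^2\int|\nabla f|^2,\qquad\Big(\int f^2\Big)^{1/2}\le C\int|\nabla f| . \tag{A.1}$$

The first is Saint-Venant's inequality, proved by symmetrization in [15]. The second is the planar Sobolev inequality.

Let $\zeta$ be the continuous function that equals $s$ on $[2/L,\frac12]$, vanishes outside $(1/L,1)$, and is affine on the two remaining intervals. Put

$$z=\big(y^{2/3}-4^{-2/3}\big)_+,\qquad e=w(y)\big(|\nabla y|^2+\varepsilon^{-2}\big).$$

Then $\int e\le X$, and the definitions give

$$y\le y\mathbf 1_{\{y<2/L\}}+\zeta(y)+y\mathbf 1_{\{y>1/2\}},\qquad\varepsilon^{-2}\int_{\{y<2/L\}}y\le\frac{CX}L, \tag{A.2}$$

$$y\mathbf 1_{\{y>1/2\}}\le C\min\{z^{3/2},z^2\},\qquad|\nabla z|\le C\varepsilon e . \tag{A.3}$$

The function $z$ vanishes on a set of measure at least $\rho_0/2$. The Sobolev–Poincaré inequality therefore gives $\|z\|_{3/2}\le C\varepsilon X$. This implies the first assertion, $|\{y>1\}|\le C\varepsilon X$.

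Fix $L$, and suppose that (9), with some constant $C_*\ge1$, fails along a sequence with $\varepsilon=\varepsilon_n\to0$. We mostly omit the index $n$. Let $E$ be the first integral in (9). Then $E$ and $X$ are bounded. After passing to a subsequence, we may assume that $\rho_n\to\rho$ and that $E$, $X$ and $\|\chi-\rho\|_*$ converge. We shall prove that

$$\lim\big(E+CX+CL\|\chi-\rho\|_*\big)\ge\rho^{2/3}\big(b(L)-C_0\big). \tag{A.4}$$

Since $b(L)\ge\kappa\log L$, this is a contradiction when $C_*>\max\{C,C_0\}$.

Note that $|\{z>0\}|\le C\varepsilon^2X+|\{y>1\}|\to0$. By Hölder's inequality,

$$\|z\|_1=o(\varepsilon). \tag{A.5}$$

### A.2. Removal of fast eddies

The fields $u$ need not be bounded in $L^1$, because they may contain small, very fast eddies. We replace them by fluxes of bounded mass.

Among the dyadic subcubes of $\square$ of side at least $\varepsilon$, call $R$ *bad* if $\int_Re>L\operatorname{side}(R)$. The sides of the maximal bad cubes sum to at most $X/L$. Let $G$ be the complement in $\square$ of the closed bad cubes.

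Up to a null set, $G$ is a union of dyadic cubes $R$ of side in $[\varepsilon,2\varepsilon)$ such that neither $R$ nor any ancestor of $R$ is bad. Consider a cube of side $r$ that is not bad. By (A.3) and Poincaré's inequality, the means of $z$ over this cube and over any of its children differ by at most $C\varepsilon L/r$. Summing along the ancestors of $R$ and using (A.5), we find that the mean of $z$ over $R$ is at most $CL$. The Sobolev–Poincaré inequality on $R$ now gives

$$\int_Rz^{3/2}\le C\Big(\varepsilon\int_Re\Big)^{3/2}+CL^{1/2}\int_Rz\le C_L\Big(\varepsilon^2\int_Re+\int_Rz\Big).$$

For every $\beta>0$ we have $z\le\beta z^{3/2}+C_\beta w(y)$, and $w(y)\le\varepsilon^2e$. Choose $\beta$ small, absorb the term $z^{3/2}$, and sum over $R$. The result is $\int_Gz^{3/2}\le C_L\varepsilon^2X$. By (A.3) and the boundedness of $E$, the functions

$$k=\varepsilon^{-2}\big(\zeta(y)+y\mathbf 1_{G\cap\{y>1/2\}}\big)$$

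are therefore bounded in $L^1(\square)$.

Let $\psi\in C_c^1(\square)$. The image of the bad cubes under $\psi$ is a finite union of intervals, of total length at most $\sqrt3(X/L)\|\nabla\psi\|_\infty$. Define $\Theta$ by $\Theta(0)=0$, with $\Theta'=0$ on these intervals and $\Theta'=1$ elsewhere.

The function $\tilde\psi=\Theta\circ\psi$ is Lipschitz, has compact support, and is constant on each bad cube. Moreover

$$|\nabla\tilde\psi|\le|\nabla\psi|,\qquad|\tilde\psi-\psi|\le\sqrt3(X/L)\|\nabla\psi\|_\infty .$$

Since $\int\chi\tilde\psi=\int u\cdot\nabla\tilde\psi\le\int_G|u||\nabla\psi|$, we obtain from (A.2)

$$\rho\int\psi\le\int k|\nabla\psi|+W\|\nabla\psi\|_\infty,\qquad W=\frac{CX}L+\|\chi-\rho\|_* .$$

Apply the Hahn–Banach theorem to the functional $(\nabla\psi,\nabla\psi)\mapsto\rho\int\psi$, defined on a subspace of $L^1(k\,dx;\mathbb R^3)\times C_0(\square;\mathbb R^3)$. It gives vector measures $F_n=F_n'+F_n''$ with

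$$\operatorname{div}F_n=-\rho\ \text{ in }\square,\qquad|F_n'|\le k\,dx,\qquad|F_n''|(\square)\le W. \tag{A.6}$$

Their masses are bounded. Along a subsequence they converge weakly-$*$ to a finite vector measure $F$ with $\operatorname{div}F=-\rho$.

### A.3. Projection onto a network

Write $F=\xi|F|$ with $|\xi|=1$, put $m=|F|(\square)$, and fix $0<\delta<\frac12$. Choose finitely many disjoint compact sets $K_i\subset\square$ and unit vectors $\xi_i$ such that

$$|\xi-\xi_i|\le\delta^2\ \text{ on }K_i,\qquad|F|\Big(\square\setminus\bigcup_iK_i\Big)\le\delta^2 .$$

For each $i$, tile space by boxes with one side of length $r$ parallel to $\xi_i$ and two sides of length $\delta^2r$. The *core* of a box is its concentric copy scaled by $1-\delta$. By averaging over translations, we may place the tiling so that the cores contain at least the fraction $(1-\delta)^3$ of the $|F|$-measure of $K_i$. Keep the boxes that meet $K_i$.

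For small $r\le1$, all the boxes kept lie in $\square$ and have disjoint interiors. For such a box $B$, let $\xi_B$ be its direction and $\pi_B$ the orthogonal projection onto its axis. Choose a smooth function $\varphi_B$, compactly supported in the interior of $B$ and equal to 1 on the core, such that

$$0\le\varphi_B\le1,\qquad|\xi_B\cdot\nabla\varphi_B|\le\frac C{\delta r},\qquad|\nabla\varphi_B|\le\frac C{\delta^3r}.$$

Let $f_B$ be the image of the measure $\varphi_B^2\,\xi_B\cdot F$ under $x\mapsto x\cdot\xi_B$. Its distributional derivative is the image of the finite measure

$$\operatorname{div}(\varphi_B^2F)=2\varphi_B\nabla\varphi_B\cdot F-\rho\varphi_B^2 .$$

So $f_B$ is a function of bounded variation. The functions $f_{B,n}$, defined in the same way from $F_n$, have uniformly bounded variation and support. They therefore converge to $f_B$ in $L^1(\mathbb R)$.

Let $\psi\in C_c^1(\square)$ with $|\nabla\psi|\le1$. On $B$ we have $|\psi-\psi\circ\pi_B|\le\delta^2r$. Using $\rho\int\psi=\int\nabla\psi\cdot dF$ and integrating by parts in each box, we obtain

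$$\begin{aligned}\Big|\rho\int\psi-\sum_B\int\varphi_B^2\nabla(\psi\circ\pi_B)\cdot dF\Big|&\le3\delta m+\delta^2+\delta^2r\sum_B\big|\operatorname{div}(\varphi_B^2F)\big|(B)\\&\le3\delta m+\delta^2+\delta^2r\Big(\frac{Cm}{\delta r}+\frac{C\delta^2(m+2)}{\delta^3r}+1\Big)\\&\le C\delta(1+m).\end{aligned}$$

The term belonging to $B$ on the left is the integral, along the axis of $B$, of $f_B$ times the derivative of $\psi$. Approximate each $f_B$ in $L^1$ by a step function, and regard the steps as pipes on the axis. Since the function $H$ in (5) is Lipschitz, this yields a network $P$ with

$$\|\partial P-\rho\|_*\le C\delta(1+m),\qquad H(P)\le\sum_B\int H(f_B)\,ds+\delta .$$

Proposition 2 now gives

$$\lim_{n\to\infty}\sum_B\int H(f_{B,n})\,ds\ \ge\ \rho^{2/3}\big(b(L)-C_0\big)-C_L\delta(1+m). \tag{A.7}$$

### A.4. Estimate of the slices

Let $\Pi_s$ be the plane $x\cdot\xi_B=s$. By (A.3) and (A.6), for almost every $s$,

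$$|f_{B,n}(s)|\le\varepsilon^{-2}\int_{\Pi_s}\varphi_B\zeta(y)+C\varepsilon^{-2}\int_{\Pi_s}(\varphi_Bz)^2+g_{B,n}(s),$$

where $g_{B,n}\ge0$ and $\sum_B\int g_{B,n}\,ds\le W$.

The function $H$ is non-decreasing and subadditive on $[0,\infty)$. We apply $H(q)\le q^{2/3}$ to the first term, $H(q)\le q^{1/2}$ to the second, and $H(q)\le L\rho^{-1/3}q$ to the third. By (A.1) and Young's inequality,

$$H(f_{B,n}(s))\le\int_{\Pi_s\cap B}\Big(\frac{|\nabla(\varphi_B\zeta(y))|^2}{24\pi\lambda^2}+\frac{2\lambda}{3\varepsilon^2}\mathbf 1_{\{1/L<y\le1\}}+\frac C\varepsilon|\nabla(\varphi_Bz)|\Big)+CLg_{B,n}(s).$$

Integrate in $s$ and sum over the boxes, which do not depend on $n$. The terms containing $\nabla\varphi_B$ tend to zero. This follows from (A.5), from $\|\zeta(y)\|_2\to0$, and from the boundedness of $\nabla\zeta(y)$ in $L^2$. For the remaining terms we have

$$\int|\nabla\zeta(y)|^2\le\int_{\{1/L<y\le1\}}|\nabla y|^2+CX,\qquad\frac1\varepsilon\int|\nabla z|\le CX .$$

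Consequently

$$\sum_B\int H(f_{B,n})\,ds\le E+CX+CL\|\chi-\rho\|_*+o(1).$$

Combine this with (A.7) and let $\delta\to0$. This proves (A.4), and with it Proposition 4. □
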